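# The Recursive Fréchet Mean on the Grassmannian Can Succeed Where the Sample Fréchet Mean Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Data on a Grassmann manifold are usually summarized by their sample Fréchet mean (FM), the global minimizer of the sum of squared geodesic distances. The recursive estimator GiFME of Chakraborty and Vemuri takes one geodesic step per sample and is regarded as a cheap approximation to it. We show that the recursion can estimate the population mean far better than the sample FM does.

For every $\epsilon\in(0,1)$ and all large $p$, we construct a distribution on $Grass(p,2p)$, with variance $\sigma^2$ of order $p$, whose Fréchet function grows quadratically away from its unique minimizer with constant $\kappa=1/\mathrm{polylog}(p)$. For each sample size $N$ between $\mathrm{polylog}(p)$ and $p^{1-\epsilon}$, with probability $1-o(1)$, every sample FM lies within $o(\sqrt p)$ of the *orthogonal complement* of the population mean. This is the farthest point of the manifold. For the same $N$, conditionally on an event of probability $1-o(1)$, GiFME has mean squared error at most $(1+o(1))\sigma^2/N$, as in Euclidean space.

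The construction writes the parity checks of an error-correcting code into the geodesic distance. It also shows that, under the same growth condition alone, no estimator using $p^{1-\epsilon}$ samples is asymptotically better in the worst case than a single sample. Conversely, on any $Grass(p,n)$, under quadratic growth with constant $\kappa$, the sample FM reaches any fixed fraction of $\sigma^2$ with $O(p^2/\kappa^2)$ samples.

## 1. Introduction

Image sets, videos and shapes are often represented by linear subspaces, that is, by points of a Grassmann manifold. Many procedures for such data begin by estimating the center of the distribution that produced them. The center is the Fréchet expectation, which minimizes the expected squared geodesic distance. Its standard estimator is the sample Fréchet mean (FM), which minimizes the same cost over the sample.

An alternative is to move the current estimate a fraction $1/k$ of the way toward the $k$-th sample. Sturm [20] proved a law of large numbers for this recursion in non-positively curved spaces. Arnaudon et al. [4] analyzed such algorithms in convex balls of Riemannian manifolds. Chakraborty and Vemuri [9] developed the recursion on the Grassmannian under the name GiFME. They reported accuracy close to that of a batch computation at a small fraction of its cost. This raises the question of how the two estimators compare when the dimension is large.

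For concentrated data, both are known to behave well. Dimension-free bounds were obtained by Brunel and Serres [8] in convex domains. Boukhateb, Brunel and Stromme [6] extended them to all balls of radius less than $\pi/2$ in CAT(1) spaces, and Schötz [18] did so for the sample FM. On $Grass(p,2p)$ these results, like the uniqueness theorem in [2], cover balls of bounded radius, whereas the diameter is $\pi\sqrt p/2$.

For spread-out data, the natural assumption is a *variance inequality*: the population cost grows quadratically away from its minimizer. Hundrieser, Eltzner and Huckemann [14] showed that uniform estimation fails near distributions with several means, so some such assumption is needed. Ahidar-Coutrix, Le Gouic and Paris [3] proved rates under a variance inequality and a bound on the dimension or entropy. They suggested that the latter might be unnecessary in a wide family of spaces. Le Gouic, Paris, Rigollet and Stromme [15] removed it under stronger hypotheses on the geodesics leaving the mean.

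In this paper, we show that the two estimators can separate as far as the manifold permits. We construct a distribution satisfying a variance inequality with constant $1/\mathrm{polylog}(p)$. With high probability, GiFME converges on it at the Euclidean rate, while the sample FM is nearly orthogonal to the truth for sample sizes from $\mathrm{polylog}(p)$ to $p^{1-\epsilon}$ (Theorem 1). We also show that a variance inequality alone gives no dimension-free rate for any estimator (Theorem 2). Finally, the sample size needed under a variance inequality is bounded independently of the ambient dimension (Theorem 3). The failure therefore comes from the dimension of the subspaces.

Two ideas from other fields guided the construction. In stochastic convex optimization, Shalev-Shwartz et al. [19] and Feldman [11] designed loss functions for which a one-pass method succeeds and empirical minimization fails. Here the loss is the squared geodesic distance, and only the distribution can be chosen. Briët, Dvir and Gopi [7] linked failures of uniform convergence to locally decodable codes. We use the lifted parity code of Guo, Kopparty and Sudan [12], and show that the Grassmann distance can evaluate its parity checks.

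Section 2 contains the three theorems and their proofs. Section 3 compares the estimators for specific parameter choices, and Section 4 concludes.

## 2. Recursive and sample Fréchet means on the Grassmann manifold

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 2.1. Mathematical Preliminaries

Let $Grass(p,n)$ be the manifold of $p$-dimensional subspaces of $\mathbf R^n$ with its canonical metric [1]. If $X,Y$ are orthonormal bases of $\mathcal X,\mathcal Y$, the singular values of $X^TY$ are the cosines of the principal angles $\theta_j\in[0,\pi/2]$. We always use the Riemannian distance, $d^2(\mathcal X,\mathcal Y)=\sum_j\theta_j^2$. Thus $d\le\pi\sqrt p/2$, and $d^2$ is $\pi\sqrt p$-Lipschitz in each argument. On $Grass(p,2p)$, the maximal distance from $\mathcal X$ is attained only at $\mathcal X^\perp$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\alpha$ for the Schatten norm, so $\|\cdot\|_2$ is the Frobenius norm. The *reflections* $R=2XX^T-I$ and $S=2YY^T-I$ satisfy

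$$\|R-S\|=2\sin\theta_{\max},\qquad \|R-S\|_2^2=8\sum_j\sin^2\theta_j. \tag{1}$$

The eigenvalues of $SR$ other than $1$ are among the $e^{\pm2i\theta_j}$. If $\theta_{\max}<\pi/2$, the shortest geodesic $\Gamma(\mathcal X,\mathcal Y,t)$ is unique, and its reflection is

$$\exp\big(t\log(SR)\big)R. \tag{2}$$

The Grassmannian has non-negative sectional curvature. Toponogov's theorem [10] therefore gives, along shortest geodesics,

$$d(\mathrm{Exp}_{\mathcal B}U,\mathrm{Exp}_{\mathcal B}V)\le|U-V|, \tag{3}$$

$$d^2(\mathcal X,\Gamma(\mathcal B,\mathcal Y,t))\ge(1-t)d^2(\mathcal X,\mathcal B)+t\,d^2(\mathcal X,\mathcal Y)-t(1-t)d^2(\mathcal B,\mathcal Y). \tag{4}$$

We will use the classical series

$$\theta^2=\sum_{j\ge1}f_j\sin^{2j}\theta,\qquad f_j=\frac{4^j}{2j^2\binom{2j}{j}}\ge c\,j^{-3/2},\qquad 0\le\theta\le\frac\pi2. \tag{5}$$

Since $f_2=1/3$, the second derivative of $\theta^2$ with respect to $\sin^2\theta$ is at least $2/3$. Expand at $\theta=\pi/4$, and note that $Y^TRY$ has eigenvalues $\cos2\theta_j$. This gives

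$$d^2(\mathcal X,\mathcal Y)\ge\frac{\pi^2p}{16}-\frac\pi4\,\mathrm{tr}(Y^TRY)+\frac1{12}\|Y^TRY\|_2^2. \tag{6}$$

Finally, for $\alpha\ge2$, the Ball–Carlen–Lieb inequality [5] implies

$$\tfrac12\big(\|A+E\|_\alpha^2+\|A-E\|_\alpha^2\big)\le\|A\|_\alpha^2+(\alpha-1)\|E\|_\alpha^2.$$

If $A$ is fixed and $E$ is a centered random matrix, then $\mathbb E\|A-E\|_\alpha^2\ge\|A\|_\alpha^2$ by Jensen's inequality. Hence

$$\mathbb E\|A+E\|_\alpha^2\le\|A\|_\alpha^2+2\alpha\,\mathbb E\|E\|_\alpha^2. \tag{7}$$

### 2.2. The Two Estimators of the Fréchet Expectation

For a distribution $\mu$, put $F_\mu(\mathcal X)=\int d^2(\mathcal X,\mathcal Y)\,d\mu(\mathcal Y)$. We say that $\mu$ satisfies the *variance inequality* at $\mathcal B$ with constant $\kappa\in(0,1]$ if

$$F_\mu(\mathcal X)-F_\mu(\mathcal B)\ge\kappa\,d^2(\mathcal X,\mathcal B)\quad\text{for all }\mathcal X. \tag{8}$$

Then $\mathcal B$ is the unique Fréchet expectation, and $\sigma^2=F_\mu(\mathcal B)$ is the variance.

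Let $\mathcal X_1,\mathcal X_2,\dots$ be independent samples from $\mu$. A *sample FM* is any global minimizer $\mathcal X_N^*$ of $\sum_{i\le N}d^2(\cdot,\mathcal X_i)$. The *GiFME* of [9] is

$$M_1=\mathcal X_1,\qquad M_{k+1}=\Gamma\Big(M_k,\mathcal X_{k+1},\frac1{k+1}\Big).$$

If there are several shortest geodesics, any one may be used.

**Parameters.** In Theorems 1 and 2, $q$ is a power of two larger than a suitable absolute constant, and $p\ge q^2$. Define $m\ge1$ and $K$ by

$$q^{m+1}\le p<q^{m+2},\qquad K=\binom{m+q-2}{m}.$$

Section 3 shows that a polylogarithmic $q$ gives $K\ge p^{1-\epsilon}$.

**Theorem 1. (Separation)** *Suppose also that $\log p\le q$. There is a finitely supported distribution $\mu$ on $Grass(p,2p)$ with the following properties.*

*(i) It satisfies (8) at a point $\mathcal B$ with $\kappa=q^{-12}$, and $\sigma^2=(1+O(1/q))\,\pi^2p/16$.*

*(ii) For each $N$ with $q^{14}\le N\le K$, with probability at least $1-C/q$, every sample FM satisfies*

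$$d^2(\mathcal X_N^*,\mathcal B^\perp)\le Cp/q.$$

*(iii) There is an event $\mathcal E$ of probability at least $1-C/q$ such that, for every $N\ge1$,*

$$\mathbb E\big[d^2(M_N,\mathcal B)\,\mathbf 1_{\mathcal E}\big]\le(2N)^{C/q^2}\,\frac{\sigma^2}{N}.$$

### 2.3. Proof of Theorem 1

We prove five lemmas first. Most samples will come from a distribution whose Fréchet expectations form a discrete cube. The remaining, rare samples will impose parity checks on that cube. These checks cancel in the population, but in a sample they can be fitted by a point near $\mathcal B^\perp$.

Let $u_1,\dots,u_p,v_1,\dots,v_p$ be an orthonormal basis of $\mathbf R^{2p}$. For $s\in\{\pm1\}^p$, put $D_s=\mathrm{diag}(s)$ and

$$\mathcal B_s=\mathrm{span}\{u_j+s_jv_j:1\le j\le p\}.$$

Let $R_s$ be its reflection. Set $\mathcal B=\mathcal B_{(1,\dots,1)}$, so that $\mathcal B^\perp=\mathcal B_{(-1,\dots,-1)}$. Note that

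$$d^2(\mathcal B_s,\mathcal B_{s'})=\frac{\pi^2}4\,\#\{j:s_j\ne s_j'\}.$$

A *coordinate subspace* is spanned by one of $u_j,v_j$ for each $j$. Its squared distance from every $\mathcal B_s$ is $\pi^2p/16$. Let $\nu$ be the uniform distribution on coordinate subspaces.

For $\mathcal X$ with reflection $R$, put $r_j=u_j^TRv_j$. Let $s(\mathcal X)$ be the vector of signs of the $r_j$, with $\mathrm{sign}(0)=1$.

**Lemma 1.** *Let $\nu'$ be the law of a random coordinate subspace. Suppose it contains each basis vector with probability within $\omega$ of $1/2$, and each pair of basis vectors with different indices with probability at least $1/8$. Then, for all $\mathcal X$ and $s=s(\mathcal X)$,*

$$F_{\nu'}(\mathcal X)\ge F_{\nu'}(\mathcal B_s)+c\,d^2(\mathcal X,\mathcal B_s)-C\omega^2p.$$

*Proof.* Let $R'$ be $R$ with its $(u_j,v_j)$ and $(v_j,u_j)$ entries set to zero. For a coordinate subspace, $Y^TRY$ is a principal submatrix of $R'$. Hence $\mathbb E\|Y^TRY\|_2^2\ge\|R'\|_2^2/8$. Since $\mathrm{tr}\,R=0$, we also have $|\mathbb E\,\mathrm{tr}(Y^TRY)|\le\omega\sqrt{2p}\,\|R'\|_2$. By (6),

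$$F_{\nu'}(\mathcal X)\ge\pi^2p/16+c\|R'\|_2^2-C\omega^2p.$$

As $\|R\|_2^2=2p$ and $|r_j|\le1$,

$$\|R-R_s\|_2^2=4\sum_j(1-|r_j|)\le4\sum_j(1-r_j^2)=2\|R'\|_2^2.$$

The lemma now follows from (1). ∎

A *test* is a family of disjoint non-empty sets $T\subset\{1,\dots,p\}$, each of size at most $q$ and carrying a sign $\tau_T$. Write $\chi_T(s)=\prod_{j\in T}s_j$.

**Lemma 2.** *Let $\gamma=c_0/q$ for a suitable absolute constant $c_0>0$. To each test one can assign a finitely supported random $\mathcal Y\in Grass(p,2p)$ such that, for every $s$:*

*(a) $d^2(\mathcal B_s,\mathcal Y)=D-\gamma\sum_T\tau_T\chi_T(s)$, where $D$ depends only on $p$, $q$ and the sizes of the sets;*

*(b) all principal angles between $\mathcal B_s$ and $\mathcal Y$ are at most $\pi/2-1/q$;*

*(c) $\mathbb E\,\mathrm{Exp}_{\mathcal B_s}^{-1}\mathcal Y=0$.*

*Proof.* We first build a fixed subspace as an orthogonal direct sum. An index $j$ lying in none of the sets contributes the line through $u_j$.

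Consider a set $T$ of size $h$. Let $W$ be an $h\times h$ signed cyclic permutation matrix whose signs have product $-\tau_T$. Let $0\le\beta\le\pi/4-1/q$. In the coordinates $(u_j)_{j\in T},(v_j)_{j\in T}$, the set $T$ contributes the column space of

$$\begin{pmatrix}\cos\beta\;I\\-\sin\beta\;W\end{pmatrix}.$$

The matrix of inner products with the corresponding block of $\mathcal B_s$ is the normal matrix $(\cos\beta\,I-\sin\beta\,D_sW)/\sqrt2$, with $D_s$ restricted to $T$. The eigenvalues $e^{i\phi}$ of $D_sW$ are the $h$-th roots of $-\tau_T\chi_T(s)$. So the principal angles in this block are given by

$$\sin^2\theta=g(\phi):=\tfrac12(1+\sin2\beta\cos\phi).$$

Since $g\le\cos^2(1/q)$, this proves (b).

Let $g_+$ and $g_-$ be the sums of $\theta^2$ over the $h$-th roots of $+1$ and $-1$, respectively. The block contributes

$$\tfrac12(g_++g_-)-\tfrac12(g_+-g_-)\,\tau_T\chi_T(s)$$

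to the squared distance. By (5),

$$g_+-g_-=\sum_{j\ge1}f_j\Sigma_j,\qquad\Sigma_j=\sum_{-h<l\le h}(-1)^l\,g(\pi l/h)^j.$$

Every $\Sigma_j$ is non-negative. Indeed, $g^j$ has non-negative Fourier coefficients, and $\sum_l(-1)^le^{ia\pi l/h}\in\{0,2h\}$ for every integer $a$.

Take $\beta=\pi/4-1/q$. Then $g(0)=\cos^2(1/q)$. The inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives $g(\pi l/h)\le g(0)e^{-l^2/(2q^2)}$. For $4q^2\le j\le8q^2$, it follows that

$$\Sigma_j\ge\cos^{2j}(1/q)\Big(1-2\sum_{l\ge1}e^{-2l^2}\Big)\ge c.$$

Summing over these $j$ gives $(g_+-g_-)/2\ge c_0/q$, with $c_0$ independent of $h$. This quantity is continuous in $\beta$ and vanishes at $\beta=0$. We can therefore choose $\beta=\beta(h,q)$ to make it exactly $\gamma$, which proves (a).

The reflections $R_s$ commute and generate a finite group that fixes every $\mathcal B_s$. Apply a uniformly random element of this group to the subspace just built. This preserves (a) and (b). The resulting law is invariant under $R_s$, which acts as the geodesic symmetry at $\mathcal B_s$. This proves (c). ∎

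We call $\mathcal Y$ a *test subspace*.

**Lemma 3.** *Let $\lambda$ be a mixture of laws of test subspaces, and let $\mu_0=(1-\eta)\nu+\eta\lambda$ with $0\le\eta\le q^{-2}$. Then, for all $\mathcal X$ and $s=s(\mathcal X)$,*

$$F_{\mu_0}(\mathcal X)\ge F_{\mu_0}(\mathcal B_s)+c\,d^2(\mathcal X,\mathcal B_s).$$

*Proof.* We extend geodesics backward, as in [15]. Write $\mathcal X=\mathrm{Exp}_{\mathcal B_s}U$ and, for a test subspace, $\mathcal Y=\mathrm{Exp}_{\mathcal B_s}V$, both along shortest geodesics. Put $a=1/(2q)$ and $\mathcal W=\mathrm{Exp}_{\mathcal B_s}(-aV)$. Since $(1+a)(\pi/2-1/q)<\pi/2$, Lemma 2(b) gives $d(\mathcal Y,\mathcal W)=(1+a)|V|$. The triangle inequality, the Cauchy–Schwarz inequality and (3) yield

$$(1+a)|V|^2\le d^2(\mathcal X,\mathcal Y)+\frac{d^2(\mathcal X,\mathcal W)}a\le d^2(\mathcal X,\mathcal Y)+\frac{|U+aV|^2}a.$$

Thus $d^2(\mathcal X,\mathcal Y)\ge|V|^2-2\langle U,V\rangle-2q|U|^2$. By Lemma 2(c),

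$$F_\lambda(\mathcal X)\ge F_\lambda(\mathcal B_s)-2q\,d^2(\mathcal X,\mathcal B_s).$$

Combine this with Lemma 1 for $\nu$, where $\omega=0$, and use $2q\eta\le2/q$. ∎

Put $L=q^m$. The number of lines through a point of $\mathbb F_q^m$ is

$$\Lambda=\frac{L-1}{q-1}\ge\frac p{q^3}.$$

Let $\mathcal C$ be the set of $w\in\{\pm1\}^{\mathbb F_q^m}$ whose product over every affine line is $1$. This is the lifted parity code [12]. It is a vector space over $\mathbb F_2$, and the evaluations $w\mapsto w_z$ are linear functionals on it. For $w\in\mathcal C$ and a line $\ell\ni z$, we have $\chi_{\ell\setminus\{z\}}(w)=w_z$.

The next lemma is a standard kind of coding estimate; compare [12, 17].

**Lemma 4.** *The span of any $N$ evaluation functionals on $\mathcal C$ contains the evaluations at no more than $NL/K$ points.*

*Proof.* We have $\sum_{t\in\mathbb F_q}t^a=0$ for $0\le a\le q-2$. So every polynomial of total degree at most $q-2$ sums to zero on every line. These polynomials give a $K$-dimensional space of functions. The point–line incidence matrix has the same rank over $\mathbb F_2$ as over $\mathbb F_q$, so $\dim\mathcal C\ge K$.

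Choose a set of $K$ points with independent evaluations. Since $\mathcal C$ is translation invariant, every translate of this set also has independent evaluations. Each translate therefore contains at most $N$ of the points being counted. Averaging over all $L$ translations gives the bound. ∎

**The distribution.** Identify the first $L$ indices with $\mathbb F_q^m$. Split the other $p-L$ indices into $\Lambda$ groups, one for each direction of a line, with sizes differing by at most one. The groups are non-empty and have size at most $2p/\Lambda$.

Generate a random test as follows. Choose a uniform *center* $z\in\mathbb F_q^m$ and an independent uniform sign $\tau$. For each line $\ell\ni z$, independently, include one of the following with probability $1/2$ each:

- the set $\ell\setminus\{z\}$, with sign $\tau$;
- the set $(\ell\setminus\{z\})\cup\{j\}$, with sign $-\tau$, where $j$ is uniform in the group belonging to the direction of $\ell$.

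Let $\lambda$ be the law of the resulting test subspace, and set

$$\eta=q^{-7},\qquad\kappa=q^{-12},\qquad\mu_0=(1-\eta)\nu+\eta\lambda.$$

Define $\mu$ as the law of $\Gamma(\mathcal B,\mathcal Y,1-\kappa)$ for $\mathcal Y\sim\mu_0$. We generate each sample together with its *label*, coordinate or test.

To study the recursion, we use the basis consisting of the vectors $(u_j+v_j)/\sqrt2$ followed by the vectors $(u_j-v_j)/\sqrt2$. In this basis, $\mathcal B$ has reflection $Z=\mathrm{diag}(I,-I)$. A coordinate sample from $\mu$ has reflection

$$S=e^{2\theta J_\xi}Z,\qquad J_\xi=\begin{pmatrix}0&-D_\xi\\D_\xi&0\end{pmatrix},\qquad\theta=(1-\kappa)\frac\pi4, \tag{9}$$

where $\xi$ is uniform in $\{\pm1\}^p$.

Let $\Pi$ keep the diagonals of the two off-diagonal blocks of a matrix and set all other entries to zero. It is an orthogonal projection for the Frobenius norm. It is also a contraction in every Schatten norm, since

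$$\Pi A=\tfrac12\mathbb E[\hat DA\hat D-Z\hat DA\hat DZ],\qquad \hat D=\mathrm{diag}(D_\xi,D_\xi).$$

Put $\rho=q^{-2}$.

**Lemma 5.** *Let $R=Z+\Delta$ be the reflection of a point with $\|\Delta\|\le\rho$. Let $S$ be the reflection of a sample from $\mu$. Then $-1$ is not an eigenvalue of $SR$, and for every $\alpha\ge2$,*

$$\Big\|\mathbb E[\log(SR)R]+\tfrac12(\Delta+\Pi\Delta)\Big\|_\alpha\le C\rho\|\Delta\|_\alpha. \tag{10}$$

*For a coordinate sample, moreover, $\|(\mathrm{Id}-\Pi)(\log(SR)R)\|\le C\rho$.*

*Proof.* The spectrum of the orthogonal matrix $SZ$ lies in the arc $\{e^{i\phi}:|\phi|\le\pi-2\delta\}$. We take $\delta=1/4$ for coordinate samples and $\delta=1/q$ for test samples. The closed $\delta$-neighborhood of this arc avoids $(-\infty,0]$. Since $\|S\Delta\|\le\delta/2$, its interior contains the spectrum of $SR$. On its boundary, the resolvents of $SZ$ and $SR$ have norm at most $2/\delta$. Cauchy's formula and the resolvent identity give

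$$\|\log(SR)-\log(SZ)\|_\alpha\le C\delta^{-2}\|\Delta\|_\alpha,$$

$$\|\log(SR)-\log(SZ)-\mathcal L_S\Delta\|_\alpha\le C\delta^{-3}\rho\|\Delta\|_\alpha.$$

Here $\mathcal L_S$ is the derivative at $Z$, and its norm on each Schatten class is at most $C\delta^{-2}$. These bounds also hold for the operator norm. For a coordinate sample, $\log(SZ)Z=2\theta J_\xi Z$ lies in the range of $\Pi$, so the last assertion follows.

For each label, the law of $S$ is invariant under $S\mapsto ZSZ$. Hence the conditional mean of $\log(SZ)$ is zero. Test samples therefore contribute at most $C\eta q^2\|\Delta\|_\alpha\le C\rho\|\Delta\|_\alpha$ to the expectation in (10).

From $R^2=I$ we get

$$\Delta=\Delta_0-\tfrac12Z\Delta^2,\qquad\Delta_0=\tfrac12(\Delta-Z\Delta Z)=\begin{pmatrix}0&H^T\\H&0\end{pmatrix} \tag{11}$$

for some $H$. Up to an error of norm $C\rho\|\Delta\|_\alpha$, coordinate samples thus contribute $\mathbb E_\xi[\mathcal L_S\Delta_0]Z$.

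Write $SR=e^{2\theta J_\xi}(I+Z\Delta)$. By the formula for the derivative of the matrix exponential,

$$\mathcal L_S\Delta_0=\Big(\frac{\mathrm{ad}}2+\frac{\mathrm{ad}}2\coth\frac{\mathrm{ad}}2\Big)(Z\Delta_0),\qquad\mathrm{ad}=[2\theta J_\xi,\,\cdot\,].$$

The first term has mean zero. The second multiplies matrices commuting with $J_\xi$ by $1$, and matrices anticommuting with $J_\xi$ by $\varphi=2\theta\cot2\theta=O(\kappa)$. These two parts of a matrix $A$ are $\frac12(A\mp J_\xi AJ_\xi)$. Therefore

$$\mathbb E_\xi[\mathcal L_S\Delta_0]Z=\frac{1+\varphi}2Z\Delta_0Z-\frac{1-\varphi}2\,\mathbb E_\xi[J_\xi Z\Delta_0J_\xi Z]=-\frac{1+\varphi}2\Delta_0-\frac{1-\varphi}2\Pi\Delta_0.$$

The last step uses the fact that $\mathbb E_\xi[D_\xi HD_\xi]$ is the diagonal part of $H$. Together with (11), this proves (10). ∎

We can now prove the three parts of the theorem.

*Proof of Theorem 1(i).* The sign $\tau$ is uniform, so Lemma 2(a) shows that $F_{\mu_0}(\mathcal B_s)$ does not depend on $s$. By Lemma 3, $\mathcal B$ minimizes $F_{\mu_0}$. As in [3, Theorem 3.3], integrating (4) with $t=1-\kappa$ gives

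$$F_\mu(\mathcal X)-F_\mu(\mathcal B)\ge\kappa\,d^2(\mathcal X,\mathcal B)+(1-\kappa)\big(F_{\mu_0}(\mathcal X)-F_{\mu_0}(\mathcal B)\big)\ge\kappa\,d^2(\mathcal X,\mathcal B).$$

Also $\sigma^2=p\theta^2+O(\eta p)$, with $\theta$ as in (9). ∎

*Proof of Theorem 1(ii).* Write $\mathcal X_i=\Gamma(\mathcal B,\mathcal Y_i,1-\kappa)$ with $\mathcal Y_i\sim\mu_0$. Put $F_N=\frac1N\sum_{i\le N}d^2(\cdot,\mathcal Y_i)$. The corresponding function for the $\mathcal X_i$ differs from $F_N$ by at most $5\kappa p$. So every sample FM minimizes $F_N$ up to an error of $10\kappa p$.

Let $N_1$ be the number of test samples. By Chebyshev's inequality, $\eta N/2\le N_1\le2\eta N$ except with probability $O(q^{-7})$. We condition on labels for which this holds.

Let $\Psi(s)$ be the average of $\tau_T\chi_T(s)$ over all $N_1\Lambda$ sets in the sampled tests. By Lemma 2(a),

$$F_N(\mathcal B_s)=\mathrm{const}-G\,\Psi(s),\qquad G=\frac{N_1\gamma\Lambda}N,\qquad c\,pq^{-11}\le G\le Cp. \tag{12}$$

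Let $\mathrm{neg}(s)$ be the average, over the $\Lambda$ groups, of the fraction of minus signs of $s$ in the group.

*Claim:* With probability at least $1-C/q$, the following three statements hold.

1. Some $s^*$ has $\Psi(s^*)\ge1-2/q$.
2. Every $s$ has $\Psi(s)\le\mathrm{neg}(s)+1/q$.
3. The empirical law of the coordinate subspaces among the $\mathcal Y_i$ satisfies Lemma 1 with $\omega=q^{-6}$.

*Proof.* Call a test *fresh* if the evaluation at its center is outside the span of the evaluations at earlier centers. By Lemma 4, a test fails to be fresh with probability at most $N_1/K\le2\eta$. By Markov's inequality, the fraction of such tests is at most $1/q$, except with probability $2\eta q$.

The fresh evaluations are independent. Hence some $w\in\mathcal C$ satisfies $w_z=\tau$ for the center and sign of every fresh test. Let $s^*$ equal $w$ on $\mathbb F_q^m$ and $-1$ on all the groups. Every set in a fresh test then has $\tau_T\chi_T(s^*)=1$. This proves 1.

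Next, fix $s$ and condition on the centers and the signs $\tau$. The $N_1\Lambda$ terms of $\Psi(s)$ are independent and take values $\pm1$. The term of a line $\ell$ has mean $\tau\chi_{\ell\setminus\{z\}}(s)$ times the fraction of minus signs in its group. So the conditional mean of $\Psi(s)$ is at most $\mathrm{neg}(s)$. By Hoeffding's inequality and a union bound, 2 fails with probability at most

$$2^p\exp\Big(-\frac{N_1\Lambda}{2q^2}\Big)\le2^pe^{-q^2p/4}.$$

Finally, there are at least $q^{14}/2$ coordinate samples. By Hoeffding's inequality, 3 fails with probability at most $Cp^2e^{-q^2}$. This is $O(1/q)$ because $p\le e^q$. ∎

Assume statements 1–3. Let $\mathcal X_N^*$ be a sample FM, and put $s=s(\mathcal X_N^*)$ and $u=d(\mathcal X_N^*,\mathcal B_s)$. Apply Lemma 1 to the coordinate samples and the Lipschitz bound to the test samples. This gives

$$F_N(\mathcal X_N^*)-F_N(\mathcal B_s)\ge cu^2-Cpq^{-12}-2\pi\eta\sqrt p\,u\ge\frac c2u^2-C'pq^{-12}$$

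for an absolute constant $C'$. On the other hand, $F_N(\mathcal X_N^*)\le F_N(\mathcal B_{s^*})+10\kappa p$. By (12) and statements 1 and 2,

$$cu^2+G\big(1-\mathrm{neg}(s)\big)\le3G/q+Cpq^{-12}\le CG/q.$$

Thus $u^2\le Cp/q$ and $1-\mathrm{neg}(s)\le C/q$. The number of plus signs in $s$ is at most

$$L+2p\,(1-\mathrm{neg}(s))\le Cp/q.$$

Hence $d^2(\mathcal B_s,\mathcal B^\perp)\le Cp/q$, and the triangle inequality completes the proof. ∎

*Proof of Theorem 1(iii).* Let $Z+\Delta_k$ be the reflection of $M_k$. Put $A_k=\Pi\Delta_k$ and $A_k'=\Delta_k-A_k$. Let $k_0=q^6$, and let $\mathcal E_0$ be the event that the first $k_0$ samples are coordinate samples. Then $\mathbb P(\mathcal E_0)\ge1-1/q$.

Let $k^*$ be the first $k\ge k_0$ with $\|\Delta_k\|>\rho$. Define

$$\mathcal E_k=\mathcal E_0\cap\{k^*>k\}\quad(k\ge k_0),\qquad\mathcal E=\mathcal E_0\cap\{k^*=\infty\}.$$

*Step 1: the first $k_0$ samples.* By (9), a coordinate sample is a direct sum of $p$ lines, one in each plane $\mathrm{span}(u_j,v_j)$, at angles $\pm\theta$ from $\mathcal B$. Since $2\theta<\pi/2$, the recursion averages these angles. On $\mathcal E_0$, for $k\le k_0$, the angles of $M_k$ are $\theta\bar\xi_j$, where each $\bar\xi_j$ is an average of $k$ independent uniform signs. Hence

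$$\mathbb E[d^2(M_k,\mathcal B)\mid\mathcal E_0]=\frac{p\theta^2}k\le(1+C\rho)\frac{\sigma^2}k,\qquad\mathbb E[\|\Delta_{k_0}\|^2\mid\mathcal E_0]\le\frac{C\log p}{k_0}. \tag{13}$$

This proves the error bound for $N\le k_0$.

*Step 2: the recursion stays near $\mathcal B$.* Work on $\mathcal E_k$, and put $t=1/(k+1)\le\rho$ and $R=Z+\Delta_k$. Let $\mathbb E_k$ denote expectation given the first $k$ samples and their labels. By (2), in operator norm,

$$\Delta_{k+1}-\Delta_k=t\log(SR)R+O(t^2),\qquad\|\Delta_{k+1}-\Delta_k\|\le\pi t. \tag{14}$$

Lemma 5 then gives

$$\|\mathbb E_kA_{k+1}-(1-t)A_k\|_\alpha+\|\mathbb E_kA'_{k+1}-(1-\tfrac t2)A_k'\|_\alpha\le Ct\rho\|\Delta_k\|_\alpha+Ct^2(2p)^{1/\alpha}. \tag{15}$$

We control the operator norm through a large Schatten norm, as in [13]. Take $\alpha=\log(2p)$, so that $\|\cdot\|\le\|\cdot\|_\alpha\le e\|\cdot\|$. Put $\Phi_k=\|A_k\|_\alpha^2+\|A_k'\|_\alpha^2$. By (7), (14) and (15),

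$$\mathbb E_k\Phi_{k+1}\le\Big((1-\tfrac t2+Ct\rho)\sqrt{\Phi_k}+Ct^2\Big)^2+C\alpha t^2\le\Phi_k+C\alpha t^2.$$

Summing and using (13), we get $\mathbb E[\Phi_{\min(k,k^*)}\mid\mathcal E_0]\le C\alpha/k_0$ for all $k\ge k_0$. If $k^*$ is finite, then $\Phi_{k^*}\ge\rho^2/2$. Therefore

$$\mathbb P(k^*<\infty\mid\mathcal E_0)\le\frac{C\alpha}{k_0\rho^2}\le\frac Cq,$$

and $\mathbb P(\mathcal E)\ge1-C/q$.

*Step 3: the mean squared error.* On $\mathcal E_k$, both $\|\Delta_k\|_2$ and $d(M_k,\mathcal B)$ are at most $C\rho\sigma$. By (1),

$$\mathbb E_k\|A_{k+1}-A_k\|_2^2\le8t^2F_\mu(M_k)\le8t^2(1+C\rho)\sigma^2.$$

By (14) and the last assertion of Lemma 5,

$$\mathbb E_k\|A'_{k+1}-A'_k\|_2^2\le Cpt^2(\rho^2+\eta+t^2)\le C\rho\,t^2\sigma^2.$$

These bound the conditional variances. Adding the squared conditional means, bounded by (15) with $\alpha=2$, we obtain

$$\mathbb E_k\|A_{k+1}\|_2^2\le(1-t)^2\|A_k\|_2^2+8t^2\sigma^2+C\rho\big(t\|\Delta_k\|_2^2+t^2\sigma^2\big),$$

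$$\mathbb E_k\|A'_{k+1}\|_2^2\le(1-t)\|A'_k\|_2^2+C\rho\big(t\|\Delta_k\|_2^2+t^2\sigma^2\big).$$

Define

$$a_k=\frac k{8\sigma^2}\mathbb E\big[\|A_k\|_2^2\mathbf 1_{\mathcal E_k}\big],\qquad a'_k=\frac k{8\sigma^2}\mathbb E\big[\|A'_k\|_2^2\mathbf 1_{\mathcal E_k}\big],\qquad y_k=\max(a_k,1)+a_k'.$$

Since $\mathcal E_{k+1}\subset\mathcal E_k$ and $(k+1)(1-t)=k$,

$$a_{k+1}\le(1-t)a_k+t+C\rho t\,y_k,\qquad a'_{k+1}\le a'_k+C\rho t\,y_k.$$

Hence $y_{k+1}\le(1+C\rho t)y_k$.

On $\mathcal E_0$, the off-diagonal blocks of $\Delta_{k_0}$ are diagonal matrices. By (11), $A'_{k_0}=-\frac12Z\Delta_{k_0}^2$, so (13) gives $y_{k_0}\le1+C\rho$. It follows that $y_N\le(1+C\rho)N^{C\rho}$ for $N\ge k_0$.

On $\mathcal E_N$, (1) gives $d^2(M_N,\mathcal B)\le(1+C\rho)\|\Delta_N\|_2^2/8$. Thus

$$\mathbb E\big[d^2(M_N,\mathcal B)\mathbf 1_{\mathcal E}\big]\le(1+C\rho)\,y_N\frac{\sigma^2}N\le(2N)^{C\rho}\frac{\sigma^2}N.\qquad∎$$

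### 2.4. A lower bound for arbitrary estimators

One might hope that GiFME, or some other estimator, succeeds whenever (8) holds. Replacing the random signs of the tests by the entries of an unknown codeword rules this out. The next theorem does not require $\log p\le q$.

**Theorem 2. (Minimax lower bound)** *Let $q,p,K$ be as in Section 2.2, and let $N\le K/q$. For every estimator $\hat{\mathcal X}$ based on $N$ independent samples, possibly randomized, there is a distribution on $Grass(p,2p)$ satisfying (8) at some $\mathcal B'$ with $\kappa=q^{-12}$, for which*

$$\mathbb E\,d^2(\hat{\mathcal X},\mathcal B')\ge(1-C/q)\,\sigma^2>0.$$

The estimator that returns the first sample has error exactly $\sigma^2$, so the bound is sharp up to the factor $1-C/q$.

*Proof.* Split $\{1,\dots,p\}$ into $L$ groups of nearly equal size, indexed by $\mathbb F_q^m$. Each is non-empty and has size at most $2p/L$. Regard $w\in\mathcal C$ as a vector in $\{\pm1\}^p$ that is constant on each group.

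Given $w$, generate a test as follows. Select one uniformly random index from each group, and identify the selected indices with $\mathbb F_q^m$. Choose an independent uniform center $z$. Take the sets $\ell\setminus\{z\}$ for all lines $\ell\ni z$, each with sign $w_z$. Let $\lambda_w$ be the law of the test subspace, and put

$$\mu_w=(1-q^{-2})\nu+q^{-2}\lambda_w.$$

*Claim:* $\mu_w$ satisfies (8) at $\mathcal B_w$ with $\kappa=q^{-12}$.

*Proof.* For each set in the test, $\tau_T\chi_T(s)=\chi_T(sw)$, where $sw$ is the entrywise product. By Lemma 2(a),

$$F_{\mu_w}(\mathcal B_s)-F_{\mu_w}(\mathcal B_w)=2q^{-2}\gamma\Lambda\;\mathbb P\big(\chi_{\ell\setminus\{z\}}(sw)=-1\big).$$

The probability is over the selection, a uniform line $\ell$, and a uniform point $z\in\ell$.

Suppose $s$ and $w$ differ at $h$ of the selected indices on $\ell$. The conditional probability is $h/q$ if $h$ is even. If $h$ is odd, it is $1-h/q$, which is at least $1/q$ because $q$ is even. In both cases it is at least $h/q^2$. Moreover,

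$$\mathbb E\,h/q\ge\#\{j:s_j\ne w_j\}/(2p).$$

Hence $F_{\mu_w}(\mathcal B_s)-F_{\mu_w}(\mathcal B_w)\ge cq^{-7}d^2(\mathcal B_s,\mathcal B_w)$. Lemma 3 and the triangle inequality now give (8) with constant $cq^{-7}\ge q^{-12}$. ∎

Draw $w$ uniformly from $\mathcal C$. Reveal to the estimator the samples, their labels, the centers $z$ of the tests, and the values $w_z$. The law of the samples depends on $w$ only through these values. Given this information, $w$ is therefore uniform on an affine subspace of $\mathcal C$ defined by at most $N$ evaluations.

Each evaluation outside their span is a uniform sign. By Lemma 4, all but at most $2Np/K\le2p/q$ coordinates $w_j$ have conditional mean zero.

Let $R$ be the reflection of $\hat{\mathcal X}$, and put $r_j=u_j^TRv_j$. Inequality (6), with $\mathrm{tr}\,R=0$, gives

$$d^2(\hat{\mathcal X},\mathcal B_w)\ge\frac{\pi^2p}{16}-\frac\pi4\sum_jr_jw_j.$$

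Since $|r_j|\le1$, the expectation of the right side is at least $(1-C/q)\pi^2p/16$. Some $w$ has risk at least this large. Every $\mu_w$ has variance $(1+O(q^{-2}))\pi^2p/16$, which completes the proof. ∎

### 2.5. An upper bound on the error of the sample FM

**Theorem 3. (Independence of the ambient dimension)** *Let $\mu$ be any distribution on $Grass(p,n)$ satisfying (8). For every $N\ge1$ and every measurable choice of sample FM,*

$$\mathbb E\,d^2(\mathcal X_N^*,\mathcal B)\le\frac{C\min(p,n-p)}{\kappa\sqrt N}\,\sigma^2.$$

*Proof.* By taking orthogonal complements, assume $1\le p\le n-p$. Put $d_i=d(\mathcal B,\mathcal X_i)$ and $\bar d=\frac1N\sum_id_i$. Since $d(\mathcal X,\mathcal X_i)\ge|d(\mathcal X,\mathcal B)-d_i|$, comparing the costs of $\mathcal X_N^*$ and $\mathcal B$ gives $d(\mathcal X_N^*,\mathcal B)\le2\bar d$.

If $\bar d>2\sigma$, then $\bar d\le2(\bar d-\mathbb E\bar d)$. This event therefore contributes at most $16\sigma^2/N$ to the risk.

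Otherwise, $\mathcal X_N^*$ lies in the closed ball of radius $4\sigma$ about $\mathcal B$. By (8) and symmetrization, this case contributes at most

$$\frac2{\kappa N}\,\mathbb E\sup_{\mathcal X}\sum_i\varepsilon_i\big(d^2(\mathcal X,\mathcal X_i)-d_i^2\big). \tag{16}$$

Here the $\varepsilon_i$ are independent uniform signs, and the supremum is over the ball. Split each squared angle as $\sin^2\theta_j+(\theta_j^2-\sin^2\theta_j)$.

Let $P,P_0,P_i$ be the projections onto $\mathcal X,\mathcal B,\mathcal X_i$. The first parts contribute

$$\tfrac12\|P-P_0\|_2^2-\langle P-P_0,P_i-P_0\rangle$$

to the $i$-th bracket in (16). We have $\|P-P_0\|_2\le4\sqrt2\,\sigma$ and $\|P_i-P_0\|_2\le\sqrt2\,d_i$. So their expected supremum is at most $C\sigma^2\sqrt N$.

Let $\psi_i(\mathcal X)=\sum_j(\theta_j^2-\sin^2\theta_j)$, where the angles are between $\mathcal X$ and $\mathcal X_i$. Fix orthonormal bases $X_0$ of $\mathcal B$ and $X_i$ of $\mathcal X_i$. Using principal vectors, choose an orthonormal basis $X$ of each $\mathcal X$ with $\|X-X_0\|_2\le d(\mathcal X,\mathcal B)$.

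The derivative of $\theta^2-\sin^2\theta$ with respect to $\cos\theta$ is at most $C\theta$ in absolute value. Also, the vector of singular values is 1-Lipschitz for the Frobenius norm. By the Cauchy–Schwarz inequality, on the ball,

$$|\psi_i(\mathcal X)-\psi_i(\mathcal X')|\le C(d_i+\sigma)\,\|X_i^T(X-X')\|_2.$$

Maurer's contraction inequality [16] states that if $|\psi_i(x)-\psi_i(x')|\le|\phi_i(x)-\phi_i(x')|$ for maps $\phi_i$ into a Euclidean space, then

$$\mathbb E\sup_x\sum_i\varepsilon_i\psi_i(x)\le\sqrt2\;\mathbb E\sup_x\sum_i\langle\Xi_i,\phi_i(x)\rangle,$$

where the $\Xi_i$ have independent uniform sign entries. We apply it conditionally on the sample, over a countable dense subset of the ball, with $p\times p$ sign matrices $\Xi_i$. The second parts contribute at most

$$C\,\mathbb E\sup_{\mathcal X}\Big\langle X-X_0,\sum_i(d_i+\sigma)X_i\Xi_i\Big\rangle\le C\sigma\Big(p^2\sum_i\mathbb E(d_i+\sigma)^2\Big)^{1/2}\le Cp\,\sigma^2\sqrt N.$$

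Substituting both bounds in (16) proves the theorem. ∎

## 3. Comparative performance of GiFME and the sample FM

### 3.1. Polylogarithmic $q$

Fix $\epsilon\in(0,1)$, and let $q$ be the least power of two with $q\ge(\log p)^{2/\epsilon}$. For large $p$, the hypotheses of Theorems 1 and 2 hold and $m\le\frac12\log p$. Hence

$$K\ge\Big(\frac{q-1}m\Big)^m\ge\Big(\frac q{\log p}\Big)^m\ge\Big(\frac p{q^2}\Big)^{1-\epsilon/2}\ge q\,p^{1-\epsilon}.$$

Both $1/\kappa=q^{12}$ and $q^{14}$ are polylogarithmic in $p$, with exponents depending on $\epsilon$. Also, $(2N)^{C/q^2}=1+o(1)$ for $N\le p$. Table 1 records what Theorem 1 gives as $p\to\infty$, uniformly for $q^{14}\le N\le p^{1-\epsilon}$.

| Estimator | Squared distance to $\mathcal B$ | In what sense |
|---|---|---|
| GiFME | at most $(1+o(1))\,\sigma^2/N$ | in mean, given an event of probability $1-o(1)$ |
| First sample | $\sigma^2$ | in mean |
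| Sample FM | $(4+o(1))\,\sigma^2$ | with probability $1-o(1)$ |

Table 1. Errors on the distribution of Theorem 1. The squared diameter of the manifold is also $(4+o(1))\sigma^2$.

The smallness of $\kappa$ does not by itself explain the last row. By Theorem 3, on $Grass(1,n)$ with the same $\kappa$, the sample FM has error $o(\sigma^2)$ after polylogarithmically many samples, for every $n$.

For this $\kappa$, consider the least $N$ at which some estimator has risk at most $\sigma^2/2$ for all distributions on $Grass(p,2p)$ satisfying (8). By Theorems 2 and 3, it lies between $p^{1-\epsilon}$ and $p^2\,\mathrm{polylog}(p)$.

### 3.2. Fixed $q$

If $q$ is fixed and $p\to\infty$, then $\kappa=q^{-12}$ is a constant and $K$ has order $(\log p)^{q-2}$. Theorem 2 then gives the following. For every $A$ there is a $\kappa>0$ such that, for large $p$, no estimator using $(\log p)^A$ samples has risk at most $\sigma^2/2$ for all distributions on $Grass(p,2p)$ satisfying (8).

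In particular, no bound of the form $C(\kappa)\sigma^2/N$ holds on all Grassmannians under (8) alone. The complexity assumptions of [3] cannot simply be dropped, even for compact symmetric spaces.

## 4. Conclusions

The sample FM is the usual benchmark for recursive averaging on the Grassmannian. We have shown that, under a variance inequality with constant $1/\mathrm{polylog}(p)$, it can be almost the worst possible estimate while GiFME converges at the Euclidean rate. We have also shown that the worst-case sample size under such an inequality is polynomial in $p$, and bounded independently of the ambient dimension.

These results have four limits.

- The examples are asymptotic and need very large $p$, so we report no experiments. They are not supported in the ball of radius $\pi/4$ assumed in [9].
- Theorem 1(ii) concerns the global minimizer of the sample cost. It makes no claim about a local minimizer found by gradient descent.
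- We do not know whether the separation holds up to polynomial sample sizes with $\kappa$ independent of $p$.
- The gap between $p^{1-\epsilon}$ and $p^2$ in the sample size remains open.
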